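\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\TM}{\mathfrak{M}}
\newcommand{\TD}{\mathcal{R}_{\mathrm{td}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ext}{\mathrm{Ext}}
\title{The Limits of Computable Capacity Bounds for\\ Discrete Broadcast Channels with Noncausal State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case factor to which an algorithm can approximate the capacity region of a discrete memoryless broadcast channel whose i.i.d.\ state is known noncausally at the encoder. The alphabets are finite, and their sizes are part of the input. Three classes are treated: independent messages, messages known to the unintended receiver, and messages kept secret from the unintended receiver. For the first two classes, time division is within a factor of two of capacity. We prove that no algorithm guarantees a smaller factor, even if any fixed additive loss is also allowed. Indeed, it is undecidable whether the capacity region is nearly the time-division triangle or nearly the full rectangle spanned by the single-user capacities. With $k$ receivers, the optimal factor is exactly $k$. For the third class no finite factor can be guaranteed, and this holds already for the secrecy capacity of the wiretap channel with noncausal state. The proofs start from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick, and turn its small additive gap into an arbitrarily large multiplicative one.
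\end{abstract}

\section{Introduction}\label{sec:intro}
The broadcast channel (BC) was introduced by Cover \cite{Cover}. Gel'fand and Pinsker (GP) found the capacity of a single-user channel whose state is known in advance to the encoder \cite{GP}. For the combination of the two models, Steinberg and Shamai \cite{SS} extended Marton's inner bound \cite{Marton}, and Lapidoth and Wang solved the semideterministic case \cite{LW}. Oechtering and Skoglund studied receivers that know each other's messages \cite{OS}. In the closely related common-message problem, Nair, El Gamal and Chia showed that the direct extension of GP coding is not optimal \cite{NEC}. For secrecy with noncausal state, achievable rates were given by Chen and Han Vinck \cite{CV} and by Goldfeld, Cuff and Permuter \cite{GCP}.

Nagananda, Murthy and Kishore \cite{NMK} placed these models side by side as three classes of state-dependent BC. Two of their aims motivate the present work. One is a pair of inner and outer bounds whose gap does not depend on the channel. The other is to measure the rate that is lost when state and confidentiality must be handled together.

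Recent results make exact computable formulas unlikely. Marton's bound is not tight \cite{HLL}, and the capacities of several other memoryless models are uncomputable \cite{Wydaeghe,Xiao}. Such results do not exclude good approximations. A capacity that cannot be computed to within one bit might still be computable to within one percent plus a few bits. We therefore ask for the best guarantee that any computable bound can have, and we find it for each of the three classes.

\subsection{Main contributions}
All statements concern algorithms that must work for every finite channel with rational probabilities. There is no restriction on running time.
\begin{enumerate}
\item Class I (independent messages): The optimal approximation factor is $2$, or $k$ for $k$ receivers. It is attained by time division between single-user GP codes. Allowing a fixed additive gap does not lower it.
\item Class II (each receiver knows the other messages): The optimal factor is the same. In particular, no computable inner and outer bounds are within a universal number of bits of each other. A single family of channels proves both results. On each of them, either all receivers can nearly attain their single-user capacities at once, with perfect secrecy and no message side-information, or time division is nearly optimal even with message side-information and no secrecy. It is undecidable which case holds.
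\item Class III (confidential messages): No finite factor can be guaranteed, even with two receivers. It is undecidable whether keeping one message secret costs almost none or almost all of its GP capacity. Removing either the state or the secrecy constraint restores a computable factor of $2$.
\end{enumerate}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:results} states and discusses the results. The channels and their codes are constructed in Section~\ref{sec:ach}, and the converses are proved in Section~\ref{sec:conv}. Section~\ref{sec:concl} concludes. Both channel constructions use a two-player game, which is built and analyzed in Appendices~\ref{app:lemmas}--\ref{app:sound}.

\section{System model and notation}\label{sec:model}
Logarithms are to base two, and $[n]=\{1,\dots,n\}$. For a vector $\xi$ and an index set $K$, $\xi_K$ is the corresponding subvector. We write $p(X|Y)$ for the conditional probability mass function evaluated at the realized values. Thus $p(X|Y)$ is a random variable.

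A channel consists of a state law $p(w)$ and a transition law $p(y_1,\dots,y_k|x,w)$ on finite alphabets, with rational entries. The classes of \cite{NMK} have $k=2$. The states $W^N$ are i.i.d. The messages $M_t\in[2^{NR_t}]$ are uniform and independent of each other and of $W^N$. The encoder chooses $X^N$, possibly at random, knowing $M=(M_1,\dots,M_k)$ and all of $W^N$. Receiver $\mathrm D_t$ must recover $M_t$ with vanishing average error probability.

In Class I, $\mathrm D_t$ observes $Y_t^N$. In Class II, it also knows the other messages $M_{-t}$. Class III is Class I with the constraints $I(M_{-t};Y_t^N)=o(N)$. The capacity regions satisfy $\mathcal C_3\subseteq\mathcal C_1\subseteq\mathcal C_2$. For $k=2$, put
\[
C_{\mathrm s}=\max\{R_1:(R_1,R_2)\in\mathcal C_3\}.
\]
Since $M_2$ can be regarded as encoder randomness, $C_{\mathrm s}$ is the secrecy capacity of the wiretap channel with noncausal state in which $\mathrm D_2$ is the eavesdropper.

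The GP capacity of receiver $t$ is
\[
C_t=\max_{p(v,x|w)}\,[I(V;Y_t)-I(V;W)].
\]
It can be computed to any accuracy, because $V$ needs at most $|\mathcal X||\mathcal W|$ values. The time-division region $\TD$ is the convex hull of the origin and the $k$ points at distance $C_t$ along the $t$-th axis. Fixing all but one message in a Class II code gives a GP code. Hence
\begin{equation}\label{eq:trivial}
\TD\subseteq\mathcal C_1\subseteq\mathcal C_2\subseteq\prod_{t=1}^k[0,C_t]\subseteq k\,\TD .
\end{equation}

A \emph{computable bound} assigns a nonempty compact region $\mathcal R\subseteq\mathbb R_+^k$ to each channel, in such a way that one algorithm evaluates $\max_{R\in\mathcal R}\sum_t\mu_tR_t$ to any requested accuracy from the channel and rational weights $\mu_t\ge0$. It is an \emph{$\alpha$-approximation} of $\mathcal C_c$ if there is a constant $\Delta$ such that, for every channel,
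\begin{equation}\label{eq:approx}
\mathcal R\subseteq\mathcal C_c\subseteq\alpha\mathcal R+[0,\Delta]^k .
\end{equation}
A fixed-gap result is the case $\alpha=1$.

A \emph{game} $G$ has two players, Alice and Bob. They receive independent uniform questions in $\{0,1\}^\sigma$ and return answers from finite sets without communicating. A predicate of the questions and answers decides whether they win. In $G^n$ each player receives $n$ independent questions at once, and all $n$ copies must be won. The largest winning probability is $\val(G^n)$. Shared or private randomness does not increase it.

\section{Main results}\label{sec:results}
Throughout, $\TM$ is a Turing machine run on the empty input, and $\epsilon\in(0,1)$ is rational.

\subsection{Class I and Class II channels}
\begin{theorem}\label{thm:bc}
Given $k\ge2$, $\TM$ and $\epsilon$, one can compute an integer $r\ge1/\epsilon$ and a $k$-receiver channel with $C_1=\dots=C_k=r$ and $\TD\subseteq\mathcal C_3$, such that the following hold.
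\begin{enumerate}[(a)]
\item If $\TM$ halts, then $[0,(1-\epsilon)r]^k\subseteq\mathcal C_3$. These rates are achieved with zero error and perfect secrecy.
\item If $\TM$ does not halt, then $\mathcal C_2\subseteq(1+\epsilon)\TD$.
\end{enumerate}
\end{theorem}
The two parts are proved in Sections~\ref{sec:achbc} and~\ref{sec:convbc}.

\begin{corollary}\label{cor:bc}
Fix $k\ge2$ and $c\in\{1,2\}$. A computable $\alpha$-approximation of $\mathcal C_c$, valid for all $k$-receiver channels, exists if and only if $\alpha\ge k$.
\end{corollary}

\subsection{Class III channels}
\begin{theorem}\label{thm:wt}
Given $\TM$ and $\epsilon$, one can compute an integer $r\ge1/\epsilon$ and a two-receiver channel with $|C_1-r|\le1$, such that the following hold.
\begin{enumerate}[(a)]
\item If $\TM$ halts, then $C_{\mathrm s}\ge(1-\epsilon)r$.
\item If $\TM$ does not halt, then $C_{\mathrm s}\le\epsilon r$.
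\end{enumerate}
\end{theorem}
The two parts are proved in Sections~\ref{sec:achwt} and~\ref{sec:convwt}.

\begin{corollary}\label{cor:wt}
For no finite $\alpha$ is there a computable $\alpha$-approximation of $\mathcal C_3$ valid for all two-receiver channels. Moreover, there are no constants $\alpha,\Delta$ and computable function $f$ of the channel such that $f\le C_{\mathrm s}\le\alpha f+\Delta$ always holds.
\end{corollary}
Both corollaries are proved in Section~\ref{sec:cor}.

\subsection{The underlying games}
\begin{theorem}\label{thm:game}
Given $\TM$ and an integer $\gamma\ge1$, one can compute a game $G$ and an integer $b\ge1$ such that the following hold.
\begin{enumerate}[(a)]
\item If $\TM$ halts, then for some $n$ the players can win $G^n$ on all questions, provided that Alice receives $bn$ bits of advice. The advice is a function of both players' questions.
\item If $\TM$ does not halt, then $\val(G^n)\le2^{-\gamma bn}$ for every $n$.
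\end{enumerate}
\end{theorem}
The proof occupies the appendices. The essential point is that the ratio $\gamma$ is prescribed in advance.

\subsection{Discussion}
Suppose that the weighted sum rates of a bound are maxima of computable information expressions over auxiliary variables with computably bounded alphabets. Then the bound is computable in our sense. So is its $n$-letter extension, for any $n$ computed from the channel. Such bounds can improve greatly on \eqref{eq:trivial} for particular channels, but not in the worst case.

This failure occurs on both sides. Take $k=2$. Every computable inner bound has sum rate below $(1+2\epsilon)r$ on some channel of Theorem~\ref{thm:bc}(a). Every computable outer bound has sum rate above $2(1-2\epsilon)r$ on some channel of Theorem~\ref{thm:bc}(b). Otherwise, evaluating the bound would decide whether $\TM$ halts.

Corollary~\ref{cor:wt} needs both the state and the secrecy constraint. Without secrecy, \eqref{eq:trivial} gives a factor of $2$. Without state, the two single-user secrecy capacities are computable \cite{CK}, and time division between them again gives a factor of $2$.

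Our alphabets are very large and depend on $\TM$ and $\epsilon$. We make no claim about a fixed alphabet size, about Gaussian channels, or about the optimal factor for channels without state.

\subsection{Relation to past work}
The Class II bounds of \cite{NMK} differ by $H(U)$, the entropy of an auxiliary variable, which has no uniform bound. Corollary~\ref{cor:bc} shows that no computable pair of bounds can have a universal constant in its place. Approximate capacity results for Gaussian models, such as those of Rini and Shamai \cite{RS}, thus have no counterpart for general finite channels. The characterization of the stateless BC by Salek and Smith \cite{SaSm} uses auxiliary alphabets of unbounded size. Characterizations of that kind are not excluded here.

Li proved undecidability for network coding \cite{Li}. Wydaeghe \cite{Wydaeghe} determined the order of the best computable additive error for Gaussian relay networks. He also reviews recent results for relay and interference channels, including Peng's result that rules out approximation to within one bit. Fawzi and Ferm\'e \cite{FF} studied polynomial-time approximation of one-shot broadcast coding. Our results differ from these in giving the exact multiplicative threshold for a capacity region with a fixed number of users.

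The closest argument is Xiao's proof that quantum capacity cannot be computed to within one qubit \cite{Xiao}. It also starts from subgroup tests \cite{BCLV,BCV}, lets the channel uses supply the points of a finite action, and records local structure by colors. It recovers the action from an input that is very nearly optimal. A multiplicative gap requires recovering it from a strategy whose cost is $\gamma$ times the intended cost. Our game is designed for that purpose.

We use alternating extraction \cite{DP}, random two-source extractors \cite{CG}, and the linearity and product tests \cite{BLR,BCHKS,BGS}. Lemma~\ref{lem:growth} adapts the argument of Morse and Hedlund \cite{MH} that bounded pattern complexity forces periodicity.

\section{Proofs of achievability theorems}\label{sec:ach}
In this section and the next, let $m=\lceil3k^2/\epsilon\rceil$, with $k=2$ for Theorem~\ref{thm:wt}. Take $G$ and $b$ from Theorem~\ref{thm:game} with $\gamma=2m^2$, and put
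\[
r=mb,\qquad \Lambda=\gamma b=2mr .
\]

\subsection{Proof of Theorem~\ref{thm:bc}(a)}\label{sec:achbc}
\emph{The channel.} For each pair $t<t'$, the state contains an independent pair of questions of $G$. In this game $\mathrm D_t$ is Alice and $\mathrm D_{t'}$ is Bob. Let $W_t$ collect the questions addressed to $\mathrm D_t$.

The input is $X=(A_t,\kappa_t)_{t\in[k]}$. Here $\kappa_t\in\{0,1\}^r$, and $A_t$ is either $\perp$ or a list of answers for the $k-1$ games of $\mathrm D_t$. Receiver $t$ is \emph{served} if $A_t\ne\perp$ and every game for which both answers are supplied is won.

At each use, the channel draws independent uniformly random functions $\Phi_t$ from answer lists to $\{0,1\}^r$. These are noise and are unknown to the encoder. The output is
\[
Y_t=(W_t,\Phi_t,Z_t),\qquad
Z_t=\begin{cases}\kappa_t\oplus\Phi_t(A_t)&\text{if $t$ is served},\\ \text{a fresh uniform $r$-bit string}&\text{otherwise.}\end{cases}
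\]

In a \emph{solo use} for $\mathrm D_t$, the list $A_t$ has a fixed value and all other lists are $\perp$. This delivers $r$ bits to $\mathrm D_t$ and reveals nothing about them to the others. Conversely,
\[
I(V;Y_t)-I(V;W)\le I(V;Z_t|W_t,\Phi_t)\le r.
\]
Hence $C_t=r$ and $\TD\subseteq\mathcal C_3$.

\emph{The code.} Suppose that $\TM$ halts. Repeating the strategy of Theorem~\ref{thm:game}(a) $r$ times wins $rn$ copies with $brn$ bits of advice. The code consists of $\binom k2bn$ solo uses followed by $rn$ main uses.

The encoder knows the states of the main uses in advance. It computes the advice for each pair and sends it to that pair's Alice during the solo uses. During the main uses it supplies the winning answers, and it places $M_t$ in the strings $\kappa_t$.

Every receiver is then served. From its states and its advice it computes its own answers, and so it removes the masks $\Phi_t(A_t)$ without error. Its rate is $r/(1+\binom k2/m)\ge(1-\epsilon)r$. Its entire output is a function of $M_t$, the states and the noise, and is therefore independent of $M_{-t}$. \qed

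\subsection{Proof of Theorem~\ref{thm:wt}(a)}\label{sec:achwt}
\emph{The channel.} The state $W=(W_1,W_2)$ is a pair of questions of $G$. The input is $X=(A,B,\kappa)$, consisting of answers for Alice and Bob and a string $\kappa\in\{0,1\}^r$. Put $\xi=(W_1,A,\kappa)$. The noise is a uniformly random function $\Phi$ from the alphabet of $\xi$ to $\{0,1\}^{\sigma+r}$. Write $\Phi(\xi)=(Z,Z')$, where $Z$ has $\sigma$ bits and $Z'$ has $r$ bits. The outputs are
\[
Y_1=(\Phi,Z,Z'),\qquad
Y_2=\begin{cases}(\Phi,Z,W_2,B)&\text{if the game is won},\\(\Phi,Z,W_2,B,Z')&\text{otherwise.}\end{cases}
\]
We use the following standard collision estimate.

\begin{lemma}\label{lem:hash}
Let $(\Phi_i)_{i\in K}$ be independent uniformly random functions with values in $\{0,1\}^d$, independent of a random vector $\xi_K$. Then
\[
H\big((\Phi_i(\xi_i))_{i\in K}\,\big|\,\Phi_K\big)\ge-\E\log\sum_{I\subseteq K}p(\xi_I)\,2^{-d|K\setminus I|}.
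\]
\end{lemma}
\begin{proof}
Given $\Phi_K$, the probability of the observed hash values is the probability that an independent copy of $\xi_K$ has the same hash values. A copy that agrees with $\xi_K$ exactly on $I$ has them with probability $2^{-d|K\setminus I|}$ over $\Phi_K$. Apply Jensen's inequality to the average over $\Phi_K$.
\end{proof}

Taking $V=\xi$, with $A$ fixed and $\kappa$ uniform, gives $I(V;Y_1)\ge\sigma+r-1$ and $I(V;W)=\sigma$. Thus $C_1\ge r-1$. For an arbitrary $V$, the lemma and Jensen's inequality give
\[
H(\Phi(\xi)|\Phi,V)\ge-\E\log\big(p(W_1|V)+2^{-\sigma}\big)\ge H(W_1|V)-1.
\]
Hence $I(V;Y_1)\le r+1+I(V;W_1)$, and $C_1\le r+1$.

\emph{The code.} For any wiretap channel with noncausal state and any $p(v,x|w)$, the secrecy rate
\begin{equation}\label{eq:cv}
I(V;Y_1)-\max\{I(V;W),I(V;Y_2)\}
\end{equation}
is achievable. This is the rate of \cite{CV}. For general channels it is the main achievability theorem of \cite{GCP} with a constant inner auxiliary variable.

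Suppose that $\TM$ halts. Treat $n$ uses as one letter, with $n$ as in Theorem~\ref{thm:game}(a). Use the winning answers and independent uniform strings $\kappa_i$, and put $V=\xi^n$. Since $p(\xi_I)\le2^{-(\sigma+r)|I|}$ for every $I$, Lemma~\ref{lem:hash} gives $I(V;Y_1^n)\ge n(\sigma+r-1)$.

The variable $V$ is a function of $W_1^n$, $\kappa^n$ and the advice. Therefore $I(V;W^n)\le n(\sigma+b)$ and $I(V;W_2^n)\le nb$. All games are won and $B^n$ is a function of $W_2^n$, so $I(V;Y_2^n)\le nb+n\sigma$. By \eqref{eq:cv}, $C_{\mathrm s}\ge r-b-1\ge(1-\epsilon)r$. \qed

\section{Proofs of converse theorems}\label{sec:conv}
In the first two subsections, $\TM$ does not halt. Thus $\val(G^n)\le2^{-\Lambda n}$ for all $n$.

\subsection{Proof of Theorem~\ref{thm:bc}(b)}\label{sec:convbc}
We show that a use benefits a receiver only if its answers can be confined to a short list, and that this rarely happens for two served receivers at once.

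Consider a sequence of Class II codes with vanishing error. Let $\omega_{t,i}$ consist of $M$, $W_t^N$, $Z_t^{i-1}$ and all $\Phi_{t,i'}$ with $i'\ne i$. The messages are independent of $(W_t^N,\Phi_t^N)$, so Fano's inequality gives
\begin{equation}\label{eq:fano}
NR_t-o(N)\le I(M;Y_t^N)\le\sum_{i=1}^N\big[r-H(Z_{t,i}|\Phi_{t,i},\omega_{t,i})\big].
\end{equation}
Define the random set
\[
I_t=\{i:\ t\text{ is served at time }i\text{ and }p(A_{t,i}|\omega_{t,i})\ge2^{-r}\}.
\]

The function $\Phi_{t,i}$ is independent of $(\omega_{t,i},X_i,W_i)$. Compare $Z_{t,i}$ with a conditionally independent copy given $(\Phi_{t,i},\omega_{t,i})$. Averaged over the noise, they agree with probability $2^{-r}$, unless both are served with the same answer list. By Jensen's inequality, the $i$-th term in \eqref{eq:fano} is at most
\[
\E\log\big(1+2^r\,\mathbf 1\{t\text{ is served at time }i\}\,p(A_{t,i}|\omega_{t,i})\big)\le1+r\Pr[i\in I_t].
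\]
Consequently,
\begin{equation}\label{eq:rate}
NR_t\le N+r\,\E|I_t|+o(N).
\end{equation}

Fix $t<t'$ and $K\subseteq[N]$. If $I_t\cap I_{t'}=K$, the game of this pair is won at all times in $K$. At those times, $A_{t,i}$ belongs to a list of at most $2^r$ values determined by $\omega_{t,i}$, and likewise for $t'$. There are at most $2^{4rN}$ ways to specify $Z_t^N$, $Z_{t'}^N$ and the positions in these lists.

Each fixed specification defines answers for $t$ as a function of $(M,\Phi_t^N,W_t^N)$, and answers for $t'$ as a function of $(M,\Phi_{t'}^N,W_{t'}^N)$. Apart from this pair's questions at times in $K$, all these variables can be treated as shared randomness. We obtain a strategy for $G^{|K|}$. Hence
\[
\Pr[I_t\cap I_{t'}=K]\le2^{4rN-\Lambda|K|}.
\]
Summing over $K$ gives $\E\,2^{\Lambda|I_t\cap I_{t'}|}\le2^{(4r+1)N}$, so $\E|I_t\cap I_{t'}|\le(4r+1)N/\Lambda$. Finally, $\sum_t|I_t|\le N+\sum_{t<t'}|I_t\cap I_{t'}|$. Together with \eqref{eq:rate}, this yields
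\[
\sum_tR_t\le k+r+r\binom k2\frac{4r+1}{2mr}\le r\Big(1+\frac\epsilon6+\frac{5\epsilon}{12}\Big)\le(1+\epsilon)r .
\]
This is the assertion. \qed

\subsection{Proof of Theorem~\ref{thm:wt}(b)}\label{sec:convwt}
Consider a sequence of reliable Class III codes. Then $R_1\le C_1\le r+1$. Put $U=(W_2^N,B^N)$. Breaking ties by a fixed rule, define three random sets:
\begin{itemize}
\item $E_1$ maximizes $p(\xi_K|M_1)\,2^{(\sigma+r)|K|}$ over $K\subseteq[N]$;
\item $E_0$ maximizes $p(\xi_K|U)\,2^{\sigma|K|}$ over $K\subseteq E_1$;
\item $E$ consists of the times in $E_1\setminus E_0$ at which the game is won.
\end{itemize}
The triple $\tau=(E_0,E_1,E)$ takes at most $4^N$ values. It is a function of $(M_1,W^N,X^N)$, which is independent of $\Phi^N$. Write $O_i=(Z_i,Z_i')$.

\emph{Step 1: the outputs outside $E_1$ carry little information.} Fix a value of $\tau$ with $E_1=K$, and let $\pi$ be its conditional probability given $(M_1,\xi_K)$. By maximality, on this event every $I\subseteq[N]\setminus K$ satisfies
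\[
p(\xi_I|M_1,\xi_K,\tau)\le p(\xi_I|M_1,\xi_K)/\pi\le2^{-(\sigma+r)|I|}/\pi .
\]
Each value of $\tau$ contributes at most one to $\E[1/\pi]$, so $\E\log(1/\pi)\le2N$. Lemma~\ref{lem:hash} now gives
\[
H(O_{E_1^c}|\Phi^N,M_1,\xi_{E_1},\tau)\ge(\sigma+r)\E|E_1^c|-3N.
\]
It follows that
\begin{equation}\label{eq:s1}
I(M_1;O_{E_1^c}|\Phi^N,\tau,O_{E_1})\le3N .
\end{equation}

\emph{Step 2: the eavesdropper nearly knows $\xi_{E_0}$.} Given $U$ and $E_0=K$, call $x_K$ a candidate if
\[
p(x_K|U)\ge p(x_I|U)\,2^{-\sigma|K\setminus I|}>0\qquad\text{for all }I\subseteq K.
\]
The true $\xi_K$ is a candidate, by maximality. At most $2^{\sigma|K\setminus I|}$ candidates agree with it on $I$. A candidate that agrees with it exactly on $I$ matches $Z_K$ with probability $2^{-\sigma|K\setminus I|}$ over $\Phi^N$. The expected number of matching candidates is therefore at most $2^N$, and
\begin{equation}\label{eq:s2}
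H(\xi_{E_0}|Y_2^N,\tau)\le N .
\end{equation}

\emph{Step 3: $E$ is small.} On the event $\tau=(K_0,K_1,K)$, comparing $K_1$ with the empty set gives $p(\xi_{K_1}|M_1,W_{1,K_1})\ge2^{-rN}$. Thus $\xi_{K_1}$ lies in a list $\mathcal L(W_{1,K_1})$ of size at most $2^{(r+R_1)N}$. Comparing $K_0$ with $K_1$ gives
\[
p(\xi_{K_1}|\xi_{K_0},U)\le2^{-\sigma|K_1\setminus K_0|}.
\]
Let $W'$ be a fresh uniform vector of Alice's questions, indexed by $K_1\setminus K_0$. Summing the last bound over list entries gives
\[
\Pr[\tau=(K_0,K_1,K)]\le\sum_j\Pr\big[\text{entry $j$ of }\mathcal L(W_{1,K_0},W')\text{ and }U\text{ win at all times in }K\big].
\]

Each term is at most the winning probability of a strategy for $G^{|K|}$. The players share $W_{1,K_0}$. Alice receives $W'_K$ and Bob receives $W_{2,K}$, and they sample the rest of $W'$ and $W_2^N$ privately. Alice answers from entry $j$. Bob samples $B^N$ from its conditional law given $(W_{1,K_0},W_2^N)$.

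Hence the sum is at most $2^{(r+R_1)N-\Lambda|K|}$. Summing over $\tau$ and applying Jensen's inequality as before,
\begin{equation}\label{eq:s3}
\E|E|\le(r+R_1+2)N/\Lambda\le(2r+3)N/\Lambda .
\end{equation}

The vector $O_{E_1}$ is a function of $(Y_2^N,\tau,\xi_{E_0},Z'_E)$. By Fano's inequality and \eqref{eq:s1},
\[
NR_1-o(N)\le3N+I(M_1;Y_2^N)+H(\tau)+H(\xi_{E_0}|Y_2^N,\tau)+r\,\E|E| .
\]
Secrecy, \eqref{eq:s2} and \eqref{eq:s3} give $R_1\le6+(2r+3)/(2m)$. This is at most $\epsilon r$, because $r\ge m\ge12/\epsilon$. \qed

\subsection{Proofs of Corollaries~\ref{cor:bc} and~\ref{cor:wt}}\label{sec:cor}
For $\alpha\ge k$, \eqref{eq:trivial} shows that $\TD$ is an $\alpha$-approximation of $\mathcal C_1$ and $\mathcal C_2$. Suppose that a computable bound satisfies \eqref{eq:approx} with $0<\alpha<k$. Let $S$ be its largest sum rate on the channel of Theorem~\ref{thm:bc}. If $\TM$ does not halt, then $S/r\le1+\epsilon$. If $\TM$ halts, then $S/r\ge k(1-\epsilon-\epsilon\Delta)/\alpha$, since $r\ge1/\epsilon$. For a small fixed $\epsilon$ these ranges are separated. Computing $S$ would then decide the halting problem.

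For Corollary~\ref{cor:wt}, use the channel of Theorem~\ref{thm:wt}. The two ranges are now $f/r\le\epsilon$ and $f/r\ge(1-\epsilon-\epsilon\Delta)/\alpha$. They are separated for small $\epsilon$, whatever $\alpha>0$ is. An approximation of $\mathcal C_3$ would supply such an $f$, namely its largest $R_1$. \qed

\section{Conclusions}\label{sec:concl}
Over all finite broadcast channels with noncausal state, time division has the best approximation factor of any computable bound, with or without message side-information at the receivers. With confidential messages, no computable bound has a finite factor. Better guarantees must therefore use additional structure in the channel or depend on the alphabet sizes. Their optimal dependence on the alphabet sizes is not determined here.

\appendix
\section{Finite actions and two combinatorial lemmas}\label{app:lemmas}
Let $\B_d$ be the ball of radius $d$ about the identity $e$ in the free group on a nonempty finite set $\Sigma$. A \emph{finite action} assigns a permutation of a common nonempty finite set to each generator. Given a family $\mathcal G$ of subsets of $\B_{d_0}$, call a point $x$ \emph{good} if $\{w\in\B_{d_0}:wx=x\}\in\mathcal G$.

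\begin{theorem}[\cite{BCLV,BCV}]\label{thm:al}
From $\TM$ one can compute $\Sigma$, $d_0\ge1$, $\mathcal G$ and a rational $g\in(0,1]$ with the following properties. If $\TM$ halts, some finite action has only good points. Otherwise, in every finite action at least a fraction $g$ of the points are not good.
\end{theorem}
This is \cite[Theorems 7.3 and 7.4]{BCLV} together with \cite[Theorem 2.31]{BCV}. A point is good when its stabilizer passes every challenge of positive weight in the subgroup test. The computable gap is also recorded in \cite[Proposition 2]{Xiao}.

For $L\ge d_0$, a map $\phi$ from $\B_{2L}$ to any set is \emph{valid} if:
\begin{enumerate}[(V1)]
\item $\phi(u)=\phi(u')$ implies $\phi(wu)=\phi(wu')$ whenever $wu,wu'\in\B_{2L}$;
\item $\{w\in\B_{d_0}:\phi(wu)=\phi(u)\}\in\mathcal G$ for all $u\in\B_L$.
\end{enumerate}
Validity depends only on the level sets of $\phi$. The \emph{$d$-view} of $\phi$ at $u$ is the map $w\mapsto\phi(wu)$ on $\B_d$.

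\begin{lemma}\label{lem:growth}
From $\TM$ and $\gamma$ one can compute $L\ge d_0$ with the following property. If $\TM$ does not halt, then for every nonempty finite family of valid maps, the number of distinct $L$-views at positions in $\B_L$ exceeds $4\gamma+8$ times the number of distinct values $\phi(e)$.
\end{lemma}
\begin{proof}
Let $\Omega(d,d')$ be the set of $d$-views at positions in $\B_{d'}$. Its size is nondecreasing in both arguments. Put $\delta=g/(8|\Sigma||\B_{d_0}|)$. For $d\le L-d_0$, let $X=\Omega(d,d)$ and $X'=\Omega(d+1,d+d_0)$. We show that $|X'|>(1+\delta)|X|$. The lemma then holds with $L=jd_0$, where $(1+\delta)^j\ge4\gamma+8$.

Suppose that $|X'|\le(1+\delta)|X|$. Each $x\in X$ is the restriction of a member of $X'$. Let $X_0$ consist of those $x$ for which this member, denoted $\tilde x$, is unique. Then $|X_0|\ge(1-\delta)|X|$, and at most $2\delta|X|$ members of $X'$ have their restriction outside $X_0$.

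For $x\in X_0$ and $s\in\Sigma\cup\Sigma^{-1}$, define $s*x$ on $\B_d$ by $(s*x)(w)=\tilde x(ws)$. Uniqueness has the following consequence:
\begin{quote}
$(*)$ If $x\in X_0$ is the $d$-view of $\phi$ at $u\in\B_{d+d_0}$, then $s*x$ is the $d$-view of $\phi$ at $su$.
\end{quote}
Choose such a pair $(\phi,u)$ for $x$ with $u\in\B_d$. The $(d+1)$-view at $su$ belongs to $X'$, restricts to $s*x$, and determines $x$. So at most $2\delta|X|$ points $x\in X_0$ have $s*x\notin X_0$. For the others, $(*)$ gives $s^{-1}*(s*x)=x$.

Extend these partial bijections to permutations of $X_0$. In the resulting action, $sx=s*x$ for every $s\in\Sigma\cup\Sigma^{-1}$, unless $x$ is one of at most $4|\Sigma|\delta|X|$ exceptional points. If $\B_{d_0}x$ contains no exceptional point, repeated use of $(*)$ shows that $wx$ is the $d$-view at $wu$ for all $w\in\B_{d_0}$. By (V1), $wx=x$ exactly when $\phi(wu)=\phi(u)$. By (V2), $x$ is good. The fraction of remaining points is at most $4|\Sigma||\B_{d_0}|\delta/(1-\delta)<g$, contrary to Theorem~\ref{thm:al}.
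\end{proof}

In the next lemma, subsets of $J$ are identified with vectors in $\mathbb F_2^J$. Products are coordinatewise, and $|F|$ is the Hamming weight.

\begin{lemma}\label{lem:dict}
Let $J$ be a nonempty finite set, $P\subseteq J$, $\beta\ge1$ and $0<\zeta<1$. Let $\mathcal S\subseteq\mathbb F_2^J$ contain the all-one vector. Suppose that:
\begin{enumerate}[(i)]
\item every $F=F_1F_2+F_3+F_4$ with $F_1,\dots,F_4\in\mathcal S$ satisfies $|F|\le\beta|F_P|+\zeta|J|$;
\item the members of $\mathcal S$ have at least $2^{|P|-(\zeta/\beta)^2|J|}$ distinct restrictions to $P$.
\end{enumerate}
Then there is a map $\pi:J\to P$ with $|F+F\circ\pi|\le106\,\zeta|J|$ for all $F\in\mathcal S$.
\end{lemma}
\begin{proof}
Put $\eta=\zeta|J|$. Condition (i) also covers sums of three members, and it implies that $P$ is nonempty. For $x\in\mathbb F_2^P$, choose $f(x)\in\mathcal S$ with $f(x)_P$ nearest to $x$. Let $X,X',X''$ be independent and uniform on $\mathbb F_2^P$.

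The distance $|f(X)_P+X|$ is $1$-Lipschitz in $X$. If its mean is $\mu$, McDiarmid's inequality bounds the probability that it vanishes by $\exp(-2\mu^2/|P|)$. Thus (ii) gives $\mu\le\eta/\beta$. By (i), for every $F\in\mathcal S$,
\begin{align}
\E|f(X)+f(X')+f(X+X')|&\le4\eta,\label{eq:t1}\\
\E|F+f(X)+f(X+F_P)|&\le3\eta,\label{eq:t2}\\
\E|f(X)f(X')+f(X'')+f(X''+XX')|&\le5\eta.\label{eq:t3}
\end{align}

A Boolean function $h$ differs from some linear function with probability at most $\Pr[h(X)+h(X')\ne h(X+X')]$ \cite{BCHKS}. Apply this to each coordinate in \eqref{eq:t1}. We obtain a linear map $\chi:\mathbb F_2^P\to\mathbb F_2^J$ with $\E|f(X)+\chi(X)|\le4\eta$. Substitution in \eqref{eq:t2} and \eqref{eq:t3} gives
\[
|F+\chi(F_P)|\le11\eta,\qquad \E|\chi(X)\chi(X')+\chi(XX')|\le21\eta .
\]

Write $\chi_j(x)=\sum_{i\in S_j}x_i$. Taking $F$ to be the all-one vector shows that at most $11\eta$ of the sets $S_j$ are empty. If $|S_j|\ge2$, then $\chi_j(X)\chi_j(X')+\chi_j(XX')$ is a nonzero bilinear form, and it equals $1$ with probability at least $1/4$. There are at most $84\eta$ such $j$. Let $\pi(j)$ be the element of $S_j$ when $|S_j|=1$, and define it arbitrarily otherwise. The total error is at most $(11+11+84)\eta$.
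\end{proof}

\section{Construction of the game and proof of Theorem~\ref{thm:game}(a)}\label{app:game}
The players are meant to identify the $n$ copies of the game with the points of a finite action. In each copy they describe the ball around that point, using long random names for its points. The referee computes an iterated hash at each inner position, and Alice must predict $b$ bits of it. If the players use a good action, only $n$ different hashes occur in all the copies together. Appendix~\ref{app:sound} shows that without such an action there are, in effect, more than $\gamma n$.

\emph{Parameters.} Take $L$ from Lemma~\ref{lem:growth}, and define in order
\begin{gather*}
\beta=|\B_{2L}|,\qquad b=\beta+2,\qquad \gamma'=2\gamma+2,\qquad \zeta=\frac1{212\beta},\qquad T=\frac{48\beta\gamma'}{\zeta},\\
\Lambda_0=\gamma b+2\beta+1+T,\qquad \lambda=(\beta+\Lambda_0)(\beta/\zeta)^2,\qquad
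D=2^\lambda\big(|\B_{4L}|\,2^\lambda\big)^{|\B_L|},\\
\Theta=\gamma b+2\beta+\lceil\log(32D(T+2))\rceil .
\end{gather*}
Note that $T$ is an even integer. Next choose a sufficiently large multiple $\Gamma\ge\lambda$ of $\beta$, as specified in Appendix~\ref{app:sound}. For an integer $\ell\ge\Gamma$, put
\[
\ell_t=\Gamma^{T+1-t}\ell\quad(0\le t\le T+1),\qquad h_0=\ell_0/\beta,\qquad h_a=\Gamma^a\ell_0\quad(1\le a\le D).
\]
Finally, choose $\ell$ so that $2^\ell\ge9\beta h_D$. This is possible because $h_D$ is linear in $\ell$.

\begin{lemma}\label{lem:ext}
Let $0\le t\le T$ and $q=2^{\ell_{t+1}}$. One can compute a function
\[
\Ext_t:\{0,1\}^{\beta h_D}\times\{0,1\}^{\ell_t}\to\{0,1\}^{\ell_{t+1}}
\]
with the following property. For every measure $\mu$ on the first argument with total mass at most $1$ and atoms at most $q^{-2}$, fewer than $q^2$ seeds $v$ are \emph{bad}, meaning that $\mu\{x:\Ext_t(x,v)=z\}>2/q$ for some $z$.
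\end{lemma}
\begin{proof}
Choose the function at random. Fix sets $\mathcal X$ and $\mathcal V$ of $q^2$ first arguments and $q^2$ seeds, and a map $z:\mathcal V\to\{0,1\}^{\ell_{t+1}}$. By Chernoff's bound, the number of pairs in $\mathcal X\times\mathcal V$ with $\Ext_t(x,v)=z(v)$ exceeds $2q^3$ with probability at most $\exp(-q^3/3)$. There are at most $2^{3q^2\beta h_D}$ choices of $(\mathcal X,\mathcal V,z)$. Since $q\ge9\beta h_D$, some function obeys all these counting bounds, and exhaustive search finds one.

Every $\mu$ as in the statement is dominated by a mixture of uniform laws on sets of size $q^2$. A set of $q^2$ bad seeds would therefore violate one of the counting bounds.
\end{proof}
Shorter first arguments of $\Ext_t$ are padded with zeros.

\emph{Questions and answers.} Each player's question consists of independent uniform strings $Q^a(u)\in\{0,1\}^{h_a}$, for $0\le a\le D$ and $u\in\B_{2L}$. For each $(a,u)$, the player returns a \emph{name} $\nu^a(u)$. It consists of $\beta$ blocks of $h_a$ bits, indexed by $\B_{2L}$. The referee overwrites block $u$ of $\nu^a(u)$ with $Q^a(u)$. From now on, a name means the result of this operation.

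Alice also returns a coloring $c:\B_{2L}\to[\,|\B_{4L}|\,]$ and a $b$-bit guess for each $u\in\B_L$.

\emph{The referee's computation.} The referee computes $\ell_t$-bit strings $v_t(u)$ for $u\in\B_L$ and $y_t(u)$ for $u\in\B_{2L}$. Initially, $v_0(u)$ is Alice's name $\nu^0(u)$, and $y_0(u)$ consists of the first $\ell_0$ bits of block $e$ of her name $\nu^1(u)$.

A bar denotes the first $\lambda$ bits of a string. The \emph{label} of $u\in\B_L$ in round $t$ is
\[
a_t(u)=\Big(\bar v_t(u),\ \big(c(wu),\bar y_t(wu)\big)_{w\in\B_L}\Big),
\]
regarded as an element of $[D]$ by a fixed enumeration. For $t=0,\dots,T$, set
\[
y_{t+1}(u)=\Ext_t\big(\nu^1(u),y_t(u)\big),\qquad
v_{t+1}(u)=\Ext_t\big(\nu^{a_t(u)}(u),v_t(u)\big).
\]
Bob's names are used when $t$ is even, and Alice's when $t$ is odd. The players win if:
\begin{enumerate}
\item $c$ is valid;
\item for each player and each $a$, $c(u)=c(u')$ implies $\nu^a(u)=\nu^a(u')$;
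\item for each $u\in\B_L$, Alice's guess equals the first $b$ bits of $v_{T+1}(u)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:game}(a)]
Take an action on $[n]$ in which every point is good. Color it greedily with $|\B_{4L}|$ colors so that $x$ and $wx$ have different colors whenever $w\in\B_{4L}$ and $wx\ne x$.

Each player gives point $x$ the $a$-th name whose block $u$ is that player's question string $Q^a(u)$ in copy $u^{-1}x$. In copy $i$, position $u$ receives the color and the names of the point $ui$. The overwriting then changes nothing. Two positions in copy $i$ have the same color exactly when they represent the same point. Hence conditions 1 and 2 hold.

By induction on $t$, the strings $y_t(u)$ and $v_t(u)$ in copy $i$ depend on $(i,u)$ only through the point $ui$. The advice lists the first $b$ bits of $v_{T+1}$ for each of the $n$ points. This lets Alice satisfy condition 3.
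\end{proof}

\section{Proof of Theorem~\ref{thm:game}(b)}\label{app:sound}
Suppose that $\TM$ does not halt and that a deterministic strategy wins $G^n$ with probability greater than $2^{-\gamma bn}$. We measure the information in $v_t$ in units of its word length. This quantity is nearly nondecreasing in $t$, and a correct guess bounds its final value. It must therefore be almost constant over two consecutive rounds. From those rounds we obtain a family of valid maps with too few views.

Let $J=[n]\times\B_L$. Its elements are called \emph{cells}, and $n\le|J|\le\beta n$. The \emph{roots} form the set $J_0=[n]\times\{e\}$.

An event is \emph{negligible} if its probability is at most $2^{-\Theta n}$. We discard at most $8D(T+2)4^{\beta n}$ negligible events. Their union has probability at most $2^{-\gamma bn}/4$.

We write $x\lesssim y$ for $x\le y+Cn/\Gamma$, where $C$ is computable from the parameters chosen before $\Gamma$. In particular, $C$ does not depend on $n$, $\Gamma$, $\ell$ or the strategy. We choose $\Gamma$ so that $C/\Gamma\le\zeta/2$ for each of the finitely many constants that occur below. This choice is effective.

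\subsection{Information in one round}
Let $\Pi_t$ consist of the colorings and $v_0,y_0,\dots,v_t,y_t$ in all $n$ copies, with $\Pi_{-1}$ empty. The \emph{sender} in round $t$ is Alice for even $t$ and Bob for odd $t$. The other player is the \emph{responder}. Let $\mathbf Q_t$ denote all the questions of the sender.

The variable $\Pi_t$ is a function of $(\Pi_{t-1},\mathbf Q_t)$. It is thus the transcript of a deterministic two-party protocol. Consequently, the two players' questions are independent given $\Pi_t$.

For $K\subseteq J$, define the random quantity
\[
\rho_t(K)=-\frac1{\ell_t}\log p\big(v_t(K)\,\big|\,\Pi_{t-1}\big).
\]
It is nonnegative and nondecreasing in $K$. For a random set $K$, this set function is evaluated at the realized set. Since $v_0(K)$ contains $|K|$ independent uniform question strings,
\begin{equation}\label{eq:start}
\rho_0(K)\ge|K|/\beta .
\end{equation}

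For any discrete $X,Y$ and any lists $\mathcal L(Y)$ of size at most $2^x$,
\begin{equation}\label{eq:list}
\Pr\big[X\in\mathcal L(Y),\ p(X|Y)<2^{-x-\Theta n}\big]\le2^{-\Theta n}.
\end{equation}
After discarding negligible events, we have for all $t$, $K$ and $K'$
\begin{equation}\label{eq:sub}
\rho_t(K)\lesssim|K|,\qquad \rho_t(K\cup K')+\rho_t(K\cap K')\lesssim\rho_t(K)+\rho_t(K').
\end{equation}
The first inequality follows from \eqref{eq:list}. For the second, suppress $t$ and condition on $\Pi_{t-1}$. The ratio $p(v_K)p(v_{K'})/[p(v_{K\cap K'})p(v_{K\cup K'})]$ has mean at most one, and Markov's inequality applies.

Let $F_a^t\subseteq J$ be the set of cells with label $a$ in round $t$.

\begin{lemma}\label{lem:round}
For $0\le t\le T$ and each fixed $K\subseteq J$ there is a random set $P_t(K)\subseteq K$ with the following properties.
\begin{enumerate}[(a)]
\item For every $S\subseteq K$, every $l\le\ell_{t+1}$ and all $l$-bit strings $(z_j)_{j\in S}$,
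\[
\Pr\big[P_t(K)=S,\ v_{t+1}(j)\text{ begins with }z_j\text{ for all }j\in S\ \big|\ \Pi_{t-1},\mathbf Q_t\big]\le2^{-(l-1)|S|}.
\]
By averaging, the same bound holds given $\Pi_t$.
\item After discarding negligible events, for all $K$ we have $\rho_t(K)\lesssim\rho_t(P_t(K))$ and
\begin{equation}\label{eq:grow}
\rho_t(K)\lesssim\sum_{a=1}^D\rho_t(K\cap F_a^t)\lesssim|P_t(K)|\lesssim\rho_{t+1}(K).
\end{equation}
\end{enumerate}
There are also random sets $P'_t\subseteq J_0$ that satisfy (a) with $y_{t+1}$ in place of $v_{t+1}$ and, after discarding negligible events, $n\lesssim|P'_t|$.
\end{lemma}
\begin{proof}
First fix $I\subseteq J$ and $a\in[D]$, without regard to the actual labels. Put $q=2^{\ell_{t+1}}$. Let $\nu_j$ be the responder's $a$-th name at cell $j$. Let $\Xi_a$ consist of $\Pi_{t-1}$ and all the responder's names with indices $1,\dots,a-1$. Given $\Xi_a$, the responder's questions are independent of $\mathbf Q_t$.

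Visit the cells of $I$ in a fixed order, and write a \emph{record} at each. At cell $j$, let $\mu_j$ be the law of $\nu_j$ given $\Xi_a$, $\mathbf Q_t$ and the earlier records.
\begin{itemize}
\item Call $j$ \emph{heavy} if $\mu_j(\nu_j)>q^{-2}$.
\item Call $j$ \emph{blocked} if the seed $v_t(j)$ is bad for the restriction of $\mu_j$ to its atoms of mass at most $q^{-2}$.
\end{itemize}
The record is $\perp$ if $j$ is heavy or blocked. Otherwise it is $\Ext_t(\nu_j,v_t(j))$. Let $P(I,a)$ be the set of cells whose record is not $\perp$.

For fixed $(\Xi_a,\mathbf Q_t)$, the earlier records are functions of the responder's questions. By induction, these functions involve $\mathbf Q_t$ only through the earlier seeds. Conditional independence therefore shows that
\begin{equation}\label{eq:local}
\mu_j\text{ is determined by }\Xi_a,\text{ the earlier seeds and the earlier records.}
\end{equation}

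\emph{Proof of (a).} Given $\Xi_a$, $\mathbf Q_t$ and the earlier records, each record other than $\perp$ has probability at most $2/q$. Hence any sequence of records that differs from $\perp$ exactly on $S$ has probability at most $(2/q)^{|S|}$ given $(\Xi_a,\mathbf Q_t)$. Define
\[
P_t(K)=\bigcup_{a=1}^DP(K\cap F_a^t,a).
\]
The sets $F_a^t$ are fixed by $(\Pi_{t-1},\mathbf Q_t)$. The records for labels smaller than $a$ are functions of $(\Xi_a,\mathbf Q_t)$. The bounds for successive labels therefore multiply, which proves (a) for $l=\ell_{t+1}$. Summing over suffixes proves it for smaller $l$.

\emph{Few cells are heavy.} Return to fixed $(I,a)$. By \eqref{eq:local}, all the $\mu_j$ are determined by one string, which encodes $\Xi_a$, $v_t$ and the records. By the choice of lengths, this string has at most $Cnh_a/\Gamma$ bits. Given $\mu_j$, the name at a heavy cell is specified by $2\ell_{t+1}\le h_a/2$ bits.

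The names $\nu_j$, $j\in I$, contain $|I|$ independent uniform question strings of length $h_a$. If at least $x$ cells are heavy, these question strings can be recovered from the string above, a set of $x$ heavy cells, their specifications, and the other $|I|-x$ question strings. By counting, this has probability at most
\[
2^{Cnh_a/\Gamma+\beta n-xh_a/2}.
\]
This is negligible for a suitable integer $x\lesssim0$, which we fix.

\emph{Proof of (b).} Suppose that $P(I,a)=S$ and that fewer than $x$ cells are heavy. By \eqref{eq:local}, we can recover $v_t(I)$ one cell at a time from $\Xi_a$, $v_t(S)$ and the following data:
\begin{itemize}
\item the set of heavy cells and their seeds;
\item the records on $S$;
\item for each remaining cell of $I\setminus S$, the position of its seed among the fewer than $q^2$ bad seeds.
\end{itemize}
These data take at most $\beta n+x\ell_t+3\beta n\ell_{t+1}$ bits. Given $\Pi_{t-1}$, the vector $v_t$ is independent of the responder's names. Therefore
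\[
-\log p\big(v_t(I)\,\big|\,v_t(S),\Xi_a\big)=\ell_t\big(\rho_t(I)-\rho_t(S)\big).
\]
Apply \eqref{eq:list} for each $(I,a,S)$. Outside negligible events, simultaneously for all $I$ and $a$,
\[
\rho_t(I)\lesssim\rho_t(P(I,a))\lesssim|P(I,a)|.
\]
With \eqref{eq:sub}, this gives the first two inequalities in \eqref{eq:grow}. Adjoining the sets $K\cap F_a^t$ to $P_t(K)$ one at a time, and using \eqref{eq:sub} at each step, gives $\rho_t(K)\lesssim\rho_t(P_t(K))$.

For the last inequality in \eqref{eq:grow}, fix $K$ and $S$, and put $\theta=(\ell_{t+1}-1)|S|-\Theta n$. Given $\Pi_t$, at most $2^\theta$ values of $v_{t+1}(S)$ have probability at least $2^{-\theta}$. By (a), the event that $P_t(K)=S$ and one of these values occurs is negligible. Outside these events, $|P_t(K)|\lesssim\rho_{t+1}(P_t(K))\le\rho_{t+1}(K)$.

Finally, apply the same argument to $y_t$ on $J_0$, with every label equal to $1$. The vector $y_0(J_0)$ is uniform, so its normalized information is $n$. Iterating the analogue of \eqref{eq:grow} gives $n\lesssim|P'_t|$.
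\end{proof}

\subsection{Two rounds with little growth}
Since $T$ is even, Alice's guesses are functions of $\mathbf Q_T$. Apply Lemma~\ref{lem:round}(a) with $l=b$ and sum over $S$:
\[
\Pr\big[\text{win},\ |P_T(J)|>\gamma'n\big]\le2^{\beta n-(b-1)\gamma'n}\le2^{-\gamma bn}/4 .
\]
Hence, with probability at least $2^{-\gamma bn}/2$, the players win, no discarded event occurs, and $|P_T(J)|\le\gamma'n$. On this event, \eqref{eq:start} and \eqref{eq:grow} give, for all $t\le T$ and $K\subseteq J$,
\begin{equation}\label{eq:range}
|K|/\beta\lesssim\rho_t(K),\qquad \rho_t(J)\lesssim|P_t(J)|\lesssim\gamma'n .
\end{equation}
By telescoping, some odd $t<T$ satisfies
\begin{equation}\label{eq:flat}
\rho_{t+1}(J)\lesssim\rho_{t-1}(J)+2\gamma'n/T .
\end{equation}

By averaging, we can fix such a $t$, values $P$ and $P'$ of $P_{t-1}(J)$ and $P'_{t-1}$, and then a value of $\Pi_{t-1}$, so that the resulting event $\mathcal E$ satisfies
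\[
\Pr[\mathcal E\mid\Pi_{t-1}]\ge2^{-\gamma bn}/\big(T\,2^{\beta n+n}\big)\ge2^{-(\Lambda_0-\beta)n}.
\]
From now on, probabilities are conditioned on this value of $\Pi_{t-1}$. The colorings $c_1,\dots,c_n$ and the set function $\rho=\rho_{t-1}$ are then fixed. The labels in round $t$ are still random.

Let $\mathcal S$ consist of every union of label classes $F_1^t,\dots,F_D^t$ that arises from a single outcome in $\mathcal E$. It contains $J$. We check the hypotheses of Lemma~\ref{lem:dict}.

\emph{Hypothesis (i).} Put $\partial(F)=\rho(F)+\rho(J\setminus F)-\rho(J)$. For $F\in\mathcal S$, at an outcome that produces $F$, \eqref{eq:sub} and \eqref{eq:grow} give
\[
\rho(F)+\rho(J\setminus F)\lesssim\rho_t(F)+\rho_t(J\setminus F)\lesssim\sum_a\rho_t(F_a^t)\lesssim\rho_{t+1}(J).
\]
By \eqref{eq:flat}, $\partial(F)\lesssim2\gamma'n/T$.

For arbitrary sets, $\partial$ is invariant under complements. By \eqref{eq:sub}, it satisfies $0\lesssim\partial(F)$ and $\partial(F\cap F')+\partial(F\cup F')\lesssim\partial(F)+\partial(F')$. Consequently,
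\[
\partial(FF')\lesssim\partial(F)+\partial(F'),\qquad \partial(F+F')\lesssim2\partial(F)+2\partial(F').
\]
Every $F$ of the form in (i) thus has $\partial(F)\lesssim24\gamma'n/T=\zeta n/(2\beta)$.

By Lemma~\ref{lem:round}(b) and \eqref{eq:sub}, $\rho(J)\lesssim\rho(P)\lesssim\rho(J\setminus F)+|F\cap P|$. Together with \eqref{eq:range}, this gives
\[
|F|\lesssim\beta\rho(F)\lesssim\beta|F\cap P|+\beta\,\partial(F)\lesssim\beta|F\cap P|+\zeta n/2 .
\]
The choice of $\Gamma$ yields (i).

\emph{Hypothesis (ii).} By Lemma~\ref{lem:round}(a) in round $t-1$, the vector $\bar v_t(P)$ takes at least $2^{(\lambda-1)|P|-\Lambda_0n}$ values on $\mathcal E$. For each of the $\lambda$ bit positions, the cells where that bit of $\bar v_t$ equals $1$ form a member of $\mathcal S$, because $\bar v_t$ is part of the label. Taking $\lambda$-th roots, the number of restrictions to $P$ is at least
\[
2^{|P|-(\beta+\Lambda_0)n/\lambda}\ge2^{|P|-(\zeta/\beta)^2|J|}.
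\]

Lemma~\ref{lem:dict} now supplies one map $\pi:J\to P$ for all outcomes in $\mathcal E$. Fix such an outcome. A uniformly random union of its label classes separates any two differently labeled cells with probability $1/2$. Hence the set
\[
J_1=\{j\in J:\ a_t(j)\ne a_t(\pi(j))\}
\]
has size at most $212\,\zeta|J|\le n$. Fix its most likely value. This leaves an event $\mathcal E'\subseteq\mathcal E$ of probability at least $2^{-\Lambda_0n}$.

\subsection{A family with few views}
Let $\sim$ be the equivalence relation on $[n]\times\B_{2L}$ generated by two rules:
\begin{itemize}
\item $(i,u)\sim(i,u')$ if $c_i(u)=c_i(u')$;
\item $(i,wu)\sim(i',wu')$ for all $w\in\B_L$, if $(i,u)\in J\setminus J_1$ and $\pi(i,u)=(i',u')$.
\end{itemize}
This relation does not depend on the outcome in $\mathcal E'$.

On $\mathcal E'$, both the color and $\bar y_t$ are constant on each class. For the first rule, this holds because the players win and $y_t(u)$ depends only on the names at $u$. For the second rule, it holds because the two labels agree.

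Let $\phi_i(u)$ be the class of $(i,u)$. Then $\phi_i$ has the same level sets as $c_i$, so it is valid. By the second rule, the $L$-view at a cell $j\notin J_1$ equals the $L$-view at $\pi(j)$. By \eqref{eq:range}, the number of distinct $L$-views is therefore at most
\[
|P|+|J_1|\le(\gamma'+2)n=(2\gamma+4)n .
\]

Let $n_0$ be the number of distinct values $\phi_i(e)$. Since $P'\subseteq J_0$, the vector $\bar y_t(P')$ takes at most $2^{\lambda n_0}$ values on $\mathcal E'$. By Lemma~\ref{lem:round}, it takes at least $2^{(\lambda-1)|P'|-\Lambda_0n}$ values, and $n\lesssim|P'|$. Hence
\[
n_0\ge|P'|-(1+\Lambda_0)n/\lambda\ge n/2 .
\]
The family $\phi_1,\dots,\phi_n$ thus has at most $(4\gamma+8)n_0$ distinct $L$-views. This contradicts Lemma~\ref{lem:growth}, and proves Theorem~\ref{thm:game}(b). \qed

\end{document}
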